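\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tw}{\widetilde{w}}

\title{Convergence of Regularization-Based Continual Learning:\\ a Short Proof by Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularization-based continual learning replaces the losses of past tasks by quadratic functions and runs gradient descent on the resulting surrogate. Yin, Farajtabar, Li, Levine and Mott bounded the average gradient norm of the true, possibly non-convex, loss along this trajectory. Their proof follows the growth of the approximation error from one iteration to the next. In this paper, we show that this part of the analysis can be removed. A single inequality, applied to the surrogate, confines the trajectory to a ball. The same inequality, applied to the true loss, gives the theorem under the original assumptions and with smaller constants. The same tools yield their other optimization results at full strength, as well as a corrected form of their generalization bound.
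\end{abstract}

\section{Introduction}

A model trained on a sequence of tasks tends to lose accuracy on the early ones once their data are gone. A common remedy for this \emph{catastrophic forgetting} is to keep a quadratic penalty for each finished task and add it to all later losses~\citep{kirkpatrick,zenke,ritter}.

\citet{yin} interpret these penalties as inexact Taylor expansions of the old losses, and study the effect of minimizing the resulting surrogate on the true average loss. We regard their non-convex convergence bound (their Theorem~2) as the main theorem. It is their general guarantee for a whole training run, and it underlies their experiments on early stopping. It has the form
\[
\text{average gradient norm over $T$ steps}\;\le\;\frac{\alpha}{\sqrt T}+\beta+\gamma_1\sqrt T+\gamma_2T .
\]
In the original proof, the last two terms come from summing a time-dependent error estimate. We observe that one time-independent estimate is enough. The iterates stay in a ball of radius $r$ proportional to $\sqrt T$, and the gradient error on that ball is bounded by a quadratic polynomial in $r$. The three terms of this polynomial account for $\beta$, $\gamma_1\sqrt T$ and $\gamma_2T$.

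Our statements are numbered as in~\citet{yin}. The contributions are as follows.
\begin{itemize}
\item We give a short, self-contained proof of the main theorem (Theorem~\ref{thm:nonconvex}). It improves $\beta$, $\gamma_1$ and $\gamma_2$ by the factors $\sqrt3$, $\sqrt{3/2}$ and $2$.
\item We derive the one-step descent condition and the convex bound from the same tools, both in slightly stronger form (Theorems~\ref{thm:step} and~\ref{thm:convex}). A two-line example shows that the strengthened condition is sharp (Proposition~\ref{prop:sharp}).
\item We show that the generalization bound, read as a statement about all parameters, is false as printed. We prove a corrected version that needs no uniform convergence of gradients (Theorem~\ref{thm:gen}).
\end{itemize}

\paragraph*{Notation} We write $[N]$ for $\{1,\ldots,N\}$. The symbol $\nm{\cdot}$ is the Euclidean norm for vectors and the induced norm for matrices.

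\section{Related Work}

\paragraph*{Theory of quadratic regularization}
Second-order models of past losses were used by~\citet{ruvolo}, and \citet{heckel} analyzes regularizers built from sketched Jacobians. The closest work is~\citet{yin}, to whom the setting and the original forms of all our statements are due. Theirs is the only earlier proof of Theorem~\ref{thm:nonconvex} that we know of. It already uses descent on both the true loss and the surrogate. Our contribution is to merge these two computations and remove the error analysis that connects them.

\paragraph*{Gradient descent with errors}
The individual tools below are classical. The one-step inequality for an inexact gradient appears as Eq.~(2.3) of~\citet{friedlander}, and \citet{ajalloeian} sum such inequalities under an assumed bound on the bias. Relative error conditions like that of Theorem~\ref{thm:step} were studied by~\citet{carter}. Bounding the distance traveled by the decrease of the objective is the ``improve or localize'' principle of~\citet{jin}; see also~\citet[Lemma~A.1]{braun}. With an exact Hessian, our Lemma~\ref{lem:taylor} is the Taylor estimate of~\citet{nesterov}. The telescoping argument in the convex case follows~\citet{beck}. Our optimization proofs include whatever they need from these works.

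\section{Problem Formulation}

There are $K\ge2$ tasks with twice differentiable population losses $L_1,\ldots,L_K$ on a parameter space $\W\subseteq\R^d$. Training on task $k<K$ ends at a point $\hw_k\in\W$, and the learner retains the quadratic function
\[
Q_k(w):=L_k(\hw_k)+\ip{\nabla L_k(\hw_k)}{w-\hw_k}+\tfrac12(w-\hw_k)^\top H_k(w-\hw_k),
\]
where the symmetric matrix $H_k$ approximates $\nabla^2L_k(\hw_k)$. The true loss and the surrogate are
\[
F:=\frac1K\sum_{k=1}^KL_k,\qquad \tF:=\frac1K\Big(L_K+\sum_{k=1}^{K-1}Q_k\Big).
\]
On the last task, the learner starts at $w_0:=\hw_{K-1}$ and, with learning rate $\eta>0$, computes
\begin{equation}\label{eq:gd}
w_t=w_{t-1}-\eta\nabla\tF(w_{t-1}),\qquad t\in[T].
\end{equation}
As is implicit in~\citet{yin}, the set $\W$ is convex and contains the iterates. This is automatic for $\W=\R^d$.

\section{Optimization Analysis}

We work under the two assumptions of~\citet{yin}, with $\mu>0$ and $\rho,\delta\ge0$.

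\begin{asm}\label{asm:smooth}
For each $k\in[K]$, the gradient $\nabla L_k$ is $\mu$-Lipschitz (that is, $L_k$ is $\mu$-smooth) and the Hessian $\nabla^2L_k$ is $\rho$-Lipschitz.
\end{asm}

\begin{asm}\label{asm:hess}
For each $k\in[K-1]$, $\nm{H_k}\le\mu$ and $\nm{H_k-\nabla^2L_k(\hw_k)}\le\delta$.
\end{asm}

Both $F$ and $\tF$ are then $\mu$-smooth, being averages of $\mu$-smooth functions. The approximation errors are expressed through one polynomial and its derivative, both nondecreasing on $[0,\infty)$:
\[
p(s):=\frac\delta2s^2+\frac\rho6s^3,\qquad p'(s)=\delta s+\frac\rho2s^2 .
\]

\subsection{Sufficient and Worst-Case Necessary Condition for Descent}

The first result concerns a single update.

\begin{theorem}\label{thm:step}
Let Assumptions~\ref{asm:smooth} and~\ref{asm:hess} hold. If, for some $c>1$,
\begin{equation}\label{eq:cond}
\nm{\nabla\tF(w_{t-1})}\ge\frac cK\sum_{k=1}^{K-1}p'(\nm{w_{t-1}-\hw_k}),
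\end{equation}
then
\[
F(w_t)\le F(w_{t-1})-\eta\Big(1-\frac1c-\frac{\mu\eta}2\Big)\nm{\nabla\tF(w_{t-1})}^2 .
\]
In particular, the step does not increase $F$ when $\eta\le2(1-1/c)/\mu$.
\end{theorem}

The proof is in Appendix~\ref{app:step}. The original hypothesis has $\delta s+\rho s^2$ in place of $p'(s)$, and so implies~\eqref{eq:cond}. The original proof of this result is already short, and we keep its outline. We replace its use of Lagrange's mean value theorem for $\nabla L_k$, since that theorem does not hold for vector-valued maps.

As a pointwise test for a descent direction, \eqref{eq:cond} cannot be relaxed to any $c<1$.

\begin{prop}\label{prop:sharp}
Let $K=2$, $\W=[0,1]$, $\delta+\rho>0$ and $0<c<1$. There are $L_1$, $L_2$, $\hw_1$ and $H_1$ satisfying Assumptions~\ref{asm:smooth} and~\ref{asm:hess} with $\mu=\delta+\rho$ such that, at every $w\ne\hw_1$,
\[
|\tF'(w)|=\frac c2\,p'(|w-\hw_1|)\qquad\text{and}\qquad\tF'(w)F'(w)<0 .
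\]
\end{prop}

The proof is in Appendix~\ref{app:sharp}. The original proposition asks for opposite signs only where $|\tF'(w)|<\frac12[\delta|w-\hw_1|+\rho(w-\hw_1)^2]$. This strict inequality rules out both $w=\hw_1$ and $\delta=\rho=0$, so the original follows.

\subsection{Convergence Analysis}

We now state the main theorem. Write $F_0:=F(w_0)$ and $\tF_0:=\tF(w_0)$, and let $F^*$ and $\tF^*$ be the minima of $F$ and $\tF$ over $\W$. With $D_k:=\nm{w_0-\hw_k}$, the constants of~\citet{yin} are
\begin{align*}
\alpha&=\sqrt{2\mu(F_0-F^*)}, &
\beta&=\frac{\sqrt3}K\sum_{k=1}^{K-2}\big(\delta D_k+2\rho D_k^2\big),\\
\gamma_1&=\delta\sqrt{\frac3\mu(\tF_0-\tF^*)}, &
\gamma_2&=\frac{4\rho}\mu(\tF_0-\tF^*).
\end{align*}

\begin{theorem}[non-convex]\label{thm:nonconvex}
Let Assumptions~\ref{asm:smooth} and~\ref{asm:hess} hold and let $\eta=1/\mu$. For every $T\ge1$, the iterates~\eqref{eq:gd} satisfy
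\[
\frac1T\sum_{t=1}^T\nm{\nabla F(w_{t-1})}
\le\frac\alpha{\sqrt T}+\frac\beta{\sqrt3}+\sqrt{\frac23}\,\gamma_1\sqrt T+\frac{\gamma_2T}2
\le\frac\alpha{\sqrt T}+\beta+\gamma_1\sqrt T+\gamma_2T .
\]
\end{theorem}

The proof is in Appendix~\ref{app:nonconvex}. The right-hand side is the original bound.

The original argument passes through seven numbered intermediate inequalities. It makes separate smoothness computations for $F$ and $\tF$. It splits the gradient error at time $t$ into three terms and squares the result, obtaining a quartic in $\nm{w_t-w_0}$. It then turns this into a quadratic in $t$, evaluates the power sums, and takes a square root to separate the terms again.

Our argument makes one smoothness computation, Eq.~\eqref{eq:key}, and uses one error bound for all iterates. The three-term squaring, the quartic estimate and the power sums all disappear. Ignoring the dependence on $t$ costs less than the squaring did, so the constants do not suffer.

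For convex losses, the iterates stay in a ball whose radius does not depend on $T$.

\begin{asm}\label{asm:convex}
Every $L_k$ is convex and every $H_k$ is positive semidefinite.
\end{asm}

\begin{theorem}[convex]\label{thm:convex}
Let Assumptions~\ref{asm:smooth}--\ref{asm:convex} hold and let $\eta=1/\mu$. Let $w^*$ and $\tw^*$ minimize $F$ and $\tF$ over $\W$. Put $\tD:=\nm{w_0-\tw^*}$, $A_k:=\nm{w^*-\hw_k}$ and $B_k:=\nm{\tw^*-\hw_k}$. Then
\[
F(w_T)-F^*\le\frac{\mu\tD^2}{2T}+\frac1K\sum_{k=1}^{K-1}\big(p(A_k)+p(\tD+B_k)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:convex}. Since $(x+y)^j\le2^{j-1}(x^j+y^j)$ for $x,y\ge0$ and $j=2,3$, this implies the original bound
\[
F(w_T)-F^*\le\frac{2\mu\tD^2}T+\frac1{2K}\sum_{k=1}^{K-1}\Big(\delta(A_k^2+2\tD^2+2B_k^2)+\rho(A_k^3+4\tD^3+4B_k^3)\Big).
\]

\section{Generalization Analysis}

This section is not needed for the results above. It shows that sampling noise can be treated as one more Hessian approximation error.

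Let $L_k(w)=\EE_{z\sim\mathcal D_k}\ell_k(w;z)$, and let $\hL_k$ be the average of $\ell_k$ over $n_k$ i.i.d.\ examples $z_{k,i}\sim\mathcal D_k$. Put $n:=\min_kn_k$. The points $\hw_k$ may depend on the data.

\begin{asm}\label{asm:emp}
The learner retains the exact second-order Taylor polynomial $\hQ_k$ of $\hL_k$ at $\hw_k$.
\end{asm}

\begin{asm}\label{asm:bdd}
For all $k$, $w$ and $z$: $|\ell_k(w;z)|\le b$, $\nm{\nabla\ell_k(w;z)}\le g$ and $\nm{\nabla^2\ell_k(w;z)}\le h$.
\end{asm}

The training loss is $\widehat F:=\frac1K(\hL_K+\sum_{k<K}\hQ_k)$. With independent uniform signs $\sigma_i$, define
\[
R_k^{(\ell)}:=\EE_\sigma\sup_{w\in\W}\frac1{n_k}\sum_{i=1}^{n_k}\sigma_i\ell_k(w;z_{k,i}),\qquad
R_k^{(h)}:=\EE_\sigma\sup_{w\in\W}\frac1{n_k}\Big\|\sum_{i=1}^{n_k}\sigma_i\nabla^2\ell_k(w;z_{k,i})\Big\|_2 ,
\]
and define $R_k^{(g)}$ like $R_k^{(h)}$, with gradients in place of Hessians. Theorem~4 of~\citet{yin} asserts that, with probability at least $1-\zeta$,
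\begin{equation}\label{eq:printed}
\begin{aligned}
F(w)\le\widehat F(w)&+\frac2K\Big(\sum_{k=1}^KbR_k^{(\ell)}+\sum_{k=1}^{K-1}\big(gR_k^{(g)}+hR_k^{(h)}\big)\Big)\\
&+\mathcal O\Big(\frac{\log(K/\zeta)}{\sqrt n}\Big)+\frac\rho{2K}\sum_{k=1}^{K-1}\nm{w-\hw_k}^3 .
\end{aligned}
\end{equation}

This cannot hold uniformly in $w$ without a further restriction. Take $K=2$, $\W=\R$, $\hw_1=0$, $\ell_2=0$ and $\ell_1(w;z)=z\sin w$, where $z$ is a uniform sign. Then $F=0$, and we may take $\rho=0$ and $b=g=h=1$. If $n_1$ is odd, the sample mean $\bar z$ is nonzero, so $\widehat F(w)=\bar zw/2$ is unbounded below. No other term of~\eqref{eq:printed} depends on $w$, so the inequality fails at some $w$ for every sample. The following version restores the missing dependence on distance.

\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{asm:emp} and~\ref{asm:bdd} hold, and let each $\nabla^2L_k$ be $\rho$-Lipschitz. For $\zeta\in(0,1)$, put $\tau:=6\sqrt{\log(4K/\zeta)/(2n)}$. With probability at least $1-\zeta$, every $w\in\W$ satisfies
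\[
F(w)\le\widehat F(w)+\frac1K\sum_{k=1}^K\big(2R_k^{(\ell)}+b\tau\big)
+\frac1K\sum_{k=1}^{K-1}\Big(\big(2R_k^{(h)}+h\tau\big)\nm{w-\hw_k}^2+\frac\rho6\nm{w-\hw_k}^3\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:gen}. When $b\ge1$ and $\nm{w-\hw_k}^2\le h$ for all $k$, the theorem gives~\eqref{eq:printed} without the terms $R_k^{(g)}$, and with $(b+h^2)\tau$ as the $\mathcal O$-term.

\section{Conclusions}

The non-convex guarantee of~\citet{yin} follows from one summed descent inequality and a Taylor estimate on a ball. There is no need to follow the approximation error through time, and omitting that analysis gives a shorter proof with better constants. The same Taylor estimate also serves for the one-step, convex and finite-sample results.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:step}}\label{app:step}

We start with the two calculus facts shared by the optimization proofs. If $f$ is $\mu$-smooth and $w,\,w-\eta v\in\W$, then
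\begin{equation}\label{eq:descent}
f(w)-f(w-\eta v)=\int_0^\eta\ip{\nabla f(w-sv)}{v}\,ds\ge\eta\ip{\nabla f(w)}{v}-\frac{\mu\eta^2}2\nm{v}^2,
\end{equation}
because $\nm{\nabla f(w-sv)-\nabla f(w)}\le\mu s\nm{v}$. The second fact is proved in Appendix~\ref{app:taylor}.

\begin{lemma}\label{lem:taylor}
Let $E:\W\to\R$ be twice differentiable and let $a\in\W$. Suppose that $E(a)=0$, $\nabla E(a)=0$ and $\nm{\nabla^2E(x)}\le\delta+\rho\nm{x-a}$ on $\W$. Then, for all $w\in\W$,
\[
\nm{\nabla E(w)}\le p'(\nm{w-a}),\qquad|E(w)|\le p(\nm{w-a}).
\]
\end{lemma}

By Assumptions~\ref{asm:smooth} and~\ref{asm:hess}, the lemma applies with $a=\hw_k$ to $E=L_k-Q_k$, whose Hessian is $\nabla^2L_k-H_k$. Since $F-\tF=\frac1K\sum_{k<K}(L_k-Q_k)$, we get
\begin{equation}\label{eq:error}
\nm{\nabla F(w)-\nabla\tF(w)}\le\frac1K\sum_{k=1}^{K-1}p'(\nm{w-\hw_k}),\qquad
|F(w)-\tF(w)|\le\frac1K\sum_{k=1}^{K-1}p(\nm{w-\hw_k}).
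\end{equation}

For Theorem~\ref{thm:step}, let $w=w_{t-1}$ and $v=\nabla\tF(w)$. By~\eqref{eq:cond} and~\eqref{eq:error}, $\nm{\nabla F(w)-v}\le\nm{v}/c$, so $\ip{\nabla F(w)}{v}\ge(1-1/c)\nm{v}^2$. Substituting this into~\eqref{eq:descent} with $f=F$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:taylor}}\label{app:taylor}

Let $x(s)$ run from $x(0)=a$ to $w$ along a segment at unit speed. Then
$\nm{\frac{d}{ds}\nabla E(x(s))}\le\delta+\rho s=p''(s)$,
and integrating from $0$ gives $\nm{\nabla E(x(s))}\le p'(s)$. Hence $|\frac{d}{ds}E(x(s))|\le p'(s)$, and integrating again gives $|E(x(s))|\le p(s)$. Take $s=\nm{w-a}$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Take $L_1=p$, $L_2=-cp$, $\hw_1=0$ and $H_1=0$. Both assumptions hold on $[0,1]$ because $p''(w)=\delta+\rho w$. Here $Q_1=0$, so $\tF'=-\frac c2p'$ and $F'=\frac{1-c}2p'$, with $p'>0$ on $(0,1]$. \qed

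\section{Proof of Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}

Write $v_t:=\nabla\tF(w_t)$. For any $\mu$-smooth $f$, Eq.~\eqref{eq:descent} with $\eta=1/\mu$ says that $2\ip{\nabla f(w_t)}{v_t}-\nm{v_t}^2\le2\mu(f(w_t)-f(w_{t+1}))$. Completing the square and summing gives
\begin{equation}\label{eq:key}
\sum_{t=0}^{T-1}\nm{\nabla f(w_t)}^2\le2\mu\big(f(w_0)-f(w_T)\big)+\sum_{t=0}^{T-1}\nm{\nabla f(w_t)-v_t}^2 .
\end{equation}

First take $f=\tF$. The last sum vanishes, so by Cauchy--Schwarz the length of the trajectory is
\[
\frac1\mu\sum_{t=0}^{T-1}\nm{v_t}\le\sqrt{\frac{2T}\mu(\tF_0-\tF^*)}=:r .
\]
Thus every iterate lies in the ball of radius $r$ around $w_0$. On this ball, \eqref{eq:error} bounds $\nm{\nabla F-\nabla\tF}$ by $\varepsilon:=\frac1K\sum_{k<K}p'(D_k+r)$.

Now take $f=F$. Cauchy--Schwarz and~\eqref{eq:key} give
\[
\frac1T\sum_{t=0}^{T-1}\nm{\nabla F(w_t)}\le\sqrt{\frac{\alpha^2}T+\varepsilon^2}\le\frac\alpha{\sqrt T}+\varepsilon .
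\]
This is the theorem, since $\frac12(D_k+r)^2\le D_k^2+r^2$ and $D_{K-1}=0$ imply
\[
\varepsilon\le\frac1K\sum_{k=1}^{K-2}\big(\delta D_k+\rho D_k^2\big)+\delta r+\rho r^2
\le\frac\beta{\sqrt3}+\sqrt{\frac23}\,\gamma_1\sqrt T+\frac{\gamma_2T}2 . \tag*{\qedsymbol}
\]

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Again write $v_t:=\nabla\tF(w_t)$. By~\eqref{eq:descent}, $\tF(w_{t+1})\le\tF(w_t)-\frac1{2\mu}\nm{v_t}^2$, so $\tF(w_t)$ is nonincreasing. Combining this inequality with the convexity of $\tF$ gives
\[
0\le\tF(w_{t+1})-\tF^*\le\ip{v_t}{w_t-\tw^*}-\frac{\nm{v_t}^2}{2\mu}
=\frac\mu2\big(\nm{w_t-\tw^*}^2-\nm{w_{t+1}-\tw^*}^2\big).
\]
Summing over $0\le t<T$ yields both $\nm{w_T-\tw^*}\le\tD$ and $\tF(w_T)-\tF^*\le\mu\tD^2/(2T)$. As $\tF^*\le\tF(w^*)$,
\[
F(w_T)-F^*\le\frac{\mu\tD^2}{2T}+|F(w_T)-\tF(w_T)|+|F(w^*)-\tF(w^*)| .
\]
Bound the last two terms by~\eqref{eq:error}, using $\nm{w_T-\hw_k}\le\tD+B_k$. \qed

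\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

We use Theorem~3.3 of~\citet{mohri}, rescaled from $[0,1]$ to $[-M,M]$, with the usual convention that the suprema involved are measurable. It states the following. Let $\Phi$ be a class of functions with values in $[-M,M]$, and let $z_1,\ldots,z_m$ be i.i.d. With probability at least $1-\zeta'$,
\[
\sup_{\phi\in\Phi}\Big(\EE\phi-\frac1m\sum_{i=1}^m\phi(z_i)\Big)
\le2\,\EE_\sigma\sup_{\phi\in\Phi}\frac1m\sum_{i=1}^m\sigma_i\phi(z_i)+6M\sqrt{\frac{\log(2/\zeta')}{2m}} .
\]
For each task, apply this with $\zeta'=\zeta/(2K)$ to the two classes
\[
\{\ell_k(w;\cdot):w\in\W\},\qquad\{\pm u^\top\nabla^2\ell_k(w;\cdot)u:w\in\W,\ \nm{u}=1\}.
\]
For a symmetric matrix, the supremum over $u$ and the sign is the operator norm, so the two Rademacher averages are $R_k^{(\ell)}$ and $R_k^{(h)}$. Also, $\nabla^2L_k=\EE\nabla^2\ell_k$ by Assumption~\ref{asm:bdd} and dominated convergence. A union bound now shows that, with probability at least $1-\zeta$, for all $k\in[K]$ and $x\in\W$,
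\begin{equation}\label{eq:uniform}
L_k(x)\le\hL_k(x)+2R_k^{(\ell)}+b\tau,\qquad
\nm{\nabla^2L_k(x)-\nabla^2\hL_k(x)}\le\delta_k:=2R_k^{(h)}+h\tau .
\end{equation}
On this event, for $k<K$,
\[
\nm{\nabla^2\hL_k(x)-\nabla^2\hL_k(\hw_k)}\le2\delta_k+\rho\nm{x-\hw_k}.
\]
Lemma~\ref{lem:taylor}, applied to $E=\hL_k-\hQ_k$ with $2\delta_k$ in place of $\delta$, gives
\[
\hL_k(w)\le\hQ_k(w)+\delta_k\nm{w-\hw_k}^2+\frac\rho6\nm{w-\hw_k}^3 .
\]
Insert this into the first inequality of~\eqref{eq:uniform} for each $k<K$, and average over $k\in[K]$. \qed

\end{document}
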